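# Task Clustering and the Power of Multiple Metrics in Diverse Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study few-shot learners that combine $K$ fixed metrics with weights adapted to a new task. We ask whether such a combination can do more than $K$ clusters of tasks with one metric each. The answer depends on how predictions are scored.

When the score is the probability given to the correct label, task clustering is close to optimal. Any mixture of $K$ nearest-example models, with weights fitted in any way, can be replaced by $K$ task clusters with one scalar feature each. The worst-case loss of every task grows by a factor of at most $O(K\log 2K)$, and a factor of order $K$ is sometimes necessary. For softmax matching networks with task-level weights, we prove a corresponding result at every temperature: learning from $s$ examples forces $K$ clusters whose labels change only $O(s^4)$ times along a line.

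When the score is accuracy, the equivalence fails. An unweighted vote of eight nearest-neighbor rules learns, at rate $20/(s+1)$, families that need arbitrarily many clusters. None of these bounds depends on the embedding dimension, the number of labels or the number of tasks.

## 1 Introduction

This paper asks what a few-shot learner gains from having several metrics. A metric-based learner labels a query by comparing it with the few labeled examples of a new task (Vinyals et al., 2016). Yu et al. (2017; 2018) observed that one metric performs poorly when tasks are diverse. They proposed to partition the training tasks into $K$ clusters, learn a metric for each cluster, and predict with a convex combination of the $K$ classifiers.

Their theorem concerns the recovery of a planted partition. It does not say which families of tasks the final predictor can learn, or whether a partition is the right source of metrics. Metrics trained jointly, and corresponding to no partition, might be far stronger.

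**Challenges on Analyzing Multiple Metrics** There are three ways in which a combination might exceed every partition.

- (i) **Adaptive weights.** One task may rely on different metrics under different input distributions. A lower bound must defeat all $K$ metrics with one distribution, although examples that mislead one metric can help another.
- (ii) **Soft attention.** A matching network averages over many examples, so a misleading neighbor can be outweighed.
- (iii) **Voting.** The combined prediction can be correct on a query where several of its members are wrong.

**A Crossing-Number Based Solution** We compare mixtures with the simplest clustered model. Each cluster places all inputs on a line, and each task in the cluster changes its label few times along that line. The best achievable number of changes is the *clustered crossing number* $\mathrm{cr}_K$.

We show that adaptive weights gain at most a factor of about $K$ in loss over this model (Theorem 3.1), and that soft attention gains at most a polynomial in the number of examples (Theorem 3.2). Voting gains an unbounded amount (Theorem 3.4). Thus the clustering step of Yu et al. is nearly without loss for confident prediction, while their combination step has additional power when only the top label matters.

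One case remains open: soft attention and adaptive weights together, in the distribution-free setting. We treat that combination only when the tasks share an input distribution (Proposition 3.3).

## 2 Related Work

**Few-Shot Learning with Several Metrics** The predictor studied here is that of Yu et al. (2017). Dvornik et al. (2020) select among several representations, and Bay (1998) combines nearest-neighbor rules by voting. The evidence in these works for using several metrics is empirical. Deng and Qiao (2024) analyze tasks that share $K$ labeling functions, whereas our tasks share only metrics and can have unrelated labels.

**Learning with a Given Similarity** Baxter (1997) derives an optimal distortion measure from a distribution over tasks. Balcan and Blum (2006) and Gottlieb et al. (2014) give conditions under which a given similarity or metric supports learning. Ben-David et al. (2002) prove limits on embeddings followed by a linear classifier. We prove limits that hold for every choice of $K$ metrics.

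**Spanning Trees and Graph Prediction** Crossing numbers come from range searching (Chazelle and Welzl, 1989), and Har-Peled (2009) gives an algorithm that approximates the best spanning tree. The closest work in technique is online prediction on graphs. Herbster et al. (2008) linearize a spanning tree and run nearest neighbor on the resulting line. Cesa-Bianchi et al. (2013) bound mistakes from both sides through spanning-tree cuts.

We borrow that linearization, which together with the cut property handles a single nearest-neighbor rule. Our contributions are the results for mixtures, softmax attention and votes. The softmax proof uses the counting argument of Kővári, Sós and Turán (1954), and the upper bounds use leave-one-out symmetry (Haussler et al., 1994).

## 3 Methodology

Let $\mathcal X$ be a finite set of $N$ inputs. A *task* is a labeling $f:\mathcal X\to\mathcal Y_f$, with an arbitrary label set. Let $\mathcal T$ be a family of tasks.

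In an episode, a support set $S=(x_1,\dots,x_s)$ and a query $x$ are drawn independently from a distribution $D$ on $\mathcal X$. The learner sees the labels of $S$ and outputs probabilities $p(\cdot\mid x)$. Its **loss** is
$$\mathbb E\,[1-p(f(x)\mid x)].$$
Lower bounds on this loss also bound the cross-entropy. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Cluster-Models and Their Mixtures

A *metric* is any symmetric similarity $\sigma:\mathcal X\times\mathcal X\to\mathbb R$, such as an inner product of embeddings. Ties are broken by a fixed ordering of $\mathcal X$. We consider two kinds of model.

A **nearest-example model** gives the label of the most similar support example at least as much probability as any other label. This includes the nearest-neighbor rule. It also includes the softmax over labels of Yu et al. (2017), at any temperature, when each label is represented by its most similar example.

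A **matching network** predicts
$$P(y\mid x)\ \propto \sum_{l:\,f(x_l)=y}\exp\sigma(x,x_l).$$

A *mixture* of $K$ models predicts $p(y\mid x)=\sum_k\alpha_kP_k(y\mid x)$, where $\alpha$ is a probability vector. The weights are *adaptive* if they are an arbitrary function of $f$, $D$ and $S$. They are *task-level* if they are an arbitrary function of $f$.

For a linear order $\pi$ of $\mathcal X$, let $\mathrm{cr}(f,\pi)$ count the consecutive pairs with different labels. Define
$$\mathrm{cr}_K(\mathcal T)=\min_{\pi_1,\dots,\pi_K}\ \max_{f\in\mathcal T}\ \min_{k}\ \mathrm{cr}(f,\pi_k).$$
Thus $\mathrm{cr}_K(\mathcal T)\le t$ means that $\mathcal T$ splits into $K$ clusters, each with one scalar feature along which its tasks have at most $t$ label changes.

### 3.2 From Adaptive Mixtures to Task Clusters

Algorithm 1 turns any $K$ metrics into a clustered model. Its first two steps take $O(KN^2)$ time and do not look at the tasks.

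> **Algorithm 1: Task clusters from metrics**
>
> **Input:** metrics $\sigma_1,\dots,\sigma_K$.
>
> 1. **Spanning Trees:** compute a maximum spanning tree of $\mathcal X$ under each $\sigma_k$.
> 2. **Scalar Encoders:** let $\pi_k$ be its depth-first order, and encode each input by its position in $\pi_k$.
> 3. **Task Clustering:** assign a task $f$ to an index $k$ minimizing $\mathrm{cr}(f,\pi_k)$.
> 4. **Few-Shot Prediction:** let $h_k(S)$ count the label changes in $S$ sorted by $\pi_k$. Mix the $K$ nearest-neighbor rules on these lines with $\alpha_k\propto\exp(-h_k(S)/2)$.

The following theorem compares the two predictors task by task. Its proof is in Appendix B.

**Theorem 3.1.** *Fix a mixture of $K$ nearest-example models with adaptive weights, and apply Algorithm 1 to its metrics. Let $f$ be a task with $t=\min_k\mathrm{cr}(f,\pi_k)\ge1$, and let $s\ge1$.*

1. *Under some $D$, the given mixture has loss at least*
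$$\frac{c}{K\ln 2K}\min\Big\{1,\frac ts\Big\}.$$
*The factor $\ln 2K$ can be dropped if $\min\{s,t\}\ge CK\ln 2K$. Also, some $D$ gives loss at least $1/(8s)$.*
2. *Under every $D$, Algorithm 1 has loss at most $2e(t+2\ln K)/(s+1)$.*

*If $\mathrm{cr}_K(\mathcal T)\ge1$, the minimax loss of such mixtures on $\mathcal T$ obeys both bounds with $t=\mathrm{cr}_K(\mathcal T)$.*

Theorem 3.1 implies that Algorithm 1 increases the worst-case loss of each task by a factor $O(K\ln 2K)$ at most. Section 4.2 shows that the factor $1/K$ in the lower bound is sharp.

### 3.3 From Matching Networks to Task Clusters

The proof of Theorem 3.1 places a misleading neighbor next to each of many queries. A matching network can ignore such neighbors if the queries attend strongly to each other. We show that this cannot happen on a large set. Dense attention would produce two inputs to which many queries attend, and a task that separates those two inputs would defeat the network. The proof is in Appendix C.

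**Theorem 3.2.** *Suppose that a mixture of $K$ matching networks with task-level weights has loss less than $1/(400K)$ from $s$ examples, for every $f\in\mathcal T$ and every $D$. Then*
$$\mathrm{cr}_K(\mathcal T)\le 2^{14}s^4.$$
*For $K=1$ it suffices that the misclassification probability is less than $1/200$.*

*Conversely, if $\mathrm{cr}_K(\mathcal T)\le t$, then for every $s$ and $\eta>0$ some such mixture has loss at most $2t/(s+1)+\eta$ for all $f\in\mathcal T$ and all $D$.*

The hypothesis concerns a single sample size, so the metrics and temperatures may be tuned to $s$. Symmetry is not essential either. For asymmetric similarities, such as query–key attention, Appendix A gives other orders. With them, part 1 of Theorem 3.1 holds with $t/\log_2N$ in place of $t$, and the bound of Theorem 3.2 is multiplied by $\log_2N$.

The hard distributions in both theorems depend on the metrics. A simpler argument covers a distribution that is fixed in advance. Let tasks be drawn from a distribution $\nu$ and share the input distribution $\mu$. An *attention model* predicts $P(y\mid x)=\sum_l a_l\mathbf 1[f(x_l)=y]$, where $a$ is any probability vector determined by $x$ and the unlabeled support set.

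For a partition $\Pi$ of $\mathcal X$, let $\delta(f,\Pi)$ be the least $\mu$-mass on which $f$ must be changed to become constant on each part. Define
$$Q(K,m)=\min_{\Pi_1,\dots,\Pi_K}\ \mathbb E_{f\sim\nu}\min_k\delta(f,\Pi_k),$$
where each $\Pi_k$ has at most $m$ parts.

**Proposition 3.3.** *Every mixture of $K$ attention models with adaptive weights has average loss at least $Q(K,s)$. For every $m$, some $K$ scalar encoders achieve average loss at most $4e\,Q(K,m)+2e(m+2\ln K)/(s+1)$.*

The proof is in Appendix D.

### 3.4 Voting Beyond Task Clusters

The results above might suggest that a mixture is only a way of selecting a cluster. For accuracy this is false, even with constant weights. The proof is in Appendix E.

**Theorem 3.4.** *For all $J,t\ge1$ there are a family $\mathcal T$ of binary tasks and eight metrics such that:*

1. *$\mathrm{cr}_J(\mathcal T)\ge t$;*
2. *for every $f\in\mathcal T$, every $D$ and every $s$, at least five of the eight nearest-neighbor rules are correct on the query, except with probability at most $20/(s+1)$.*

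Hence eight voting metrics have a fixed learning curve on families that defeat any prescribed number of clusters. The vote is accurate without being confident: the correct label may receive only probability $5/8$.

## 4 Case Studies

We now evaluate the bounds on three families. All three use one counting fact.

$(\ast)$ *If $u$ tasks give $w$ distinct label vectors to the inputs, then in every order one of these tasks has at least $(w-1)/u$ label changes.*

Indeed, at least $w-1$ consecutive pairs have different label vectors.

### 4.1 Threshold Tasks: Every Additional Metric Can Matter

Let $\mathcal X=[n]^d$, and take the tasks $\mathbf 1[x_i>a]$ for $i\in[d]$ and $a\in[n-1]$. Put $j=\lceil d/K\rceil$. Then
$$\mathrm{cr}_K=\Theta_{d,K}(n^{j-1}).$$

For the upper bound, give each cluster at most $j$ coordinates and sort lexicographically. For the lower bound, some cluster contains $q=\lceil(n-1)/K\rceil$ thresholds in each of $j$ coordinates. By $(\ast)$, one of them has at least $((q+1)^j-1)/(jq)$ changes.

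So $d$ metrics give loss $O(\ln(2d)/s)$. With $d-1$ nearest-example models, the loss stays above a constant depending only on $d$ until $s$ is of order $n$. The same argument with $K+1$ directions shows that $\mathrm{cr}_K$ is unbounded for halfplanes on finite planar sets, for every $K$.

### 4.2 Hashed Tasks: The Factor $1/K$ Is Sharp

Let $K\ge5$ be prime, and let $F$ be the set of $n=K^4$ polynomials of degree at most three over $\mathbb F_K$. On $F\times F$, take the tasks
$$f_{a,b}(u,v)=\mathbf 1[u=a\text{ or }v=b].$$

Some cluster contains at least $n^2/K$ tasks. Since $F\times F$ splits into $n$ perfect matchings, the cluster contains $m=K^3$ tasks $f_{a_i,b_i}$ with distinct $a_i$ and distinct $b_i$. The inputs $(a_i,b_j)$ with $i<j$ have distinct label vectors. By $(\ast)$, $\mathrm{cr}_K\ge K^3/4$.

For $k\in\mathbb F_K$, sort the inputs lexicographically by $(u(k),v(k))$. The labeling $\mathbf 1[u(k)=a(k)\text{ or }v(k)=b(k)]$ has at most $2K$ changes in this order. At any input it differs from $f_{a,b}$ for at most six values of $k$. A sample of $s+1$ points therefore has at most $2K+12(s+1)/K$ changes, on average over $k$.

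By Lemma A.2, the uniform mixture has loss at most $4K/(s+1)+24/K$. At $s=K^2\le\mathrm{cr}_K$ this is at most $28/K$. It matches the lower bound $c/K$ of Theorem 3.1 for large $K$.

### 4.3 Sparse Tasks: Pairwise Compatibility Is Not Enough

Fix $j$, $K$ and $t$. Take a graph with girth greater than $j$ and chromatic number greater than $K(2t+1)$, which exists by Erdős (1959). The inputs are its edges. Each vertex defines the task that labels its incident edges positive.

Any $j$ vertices induce a forest, which we root. Assign each forest edge to its parent endpoint, and each other incident edge to its endpoint among the $j$ vertices. List the edges vertex by vertex, with all remaining edges last. Each of the $j$ tasks then has at most four changes.

However, every partition into $K$ clusters has a cluster of chromatic number greater than $2t+1$. That cluster contains a subgraph of minimum degree at least $2t+1$. If the subgraph has $m$ vertices, it has at least $tm+1$ edges, all with distinct label vectors. By $(\ast)$, $\mathrm{cr}_K\ge t$.

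Thus every small group of tasks can share an excellent metric even when the family has no good clustering.

## 5 Conclusion

We have compared mixtures of $K$ metrics with $K$ task clusters. For the probability of the correct label, clusters with scalar encoders nearly match nearest-example mixtures, and polynomially match softmax mixtures with task-level weights. For accuracy, eight metrics can exceed any prescribed number of clusters.

Our tasks are noise-free and are defined on the whole input set. Within this setting, three questions remain: whether Theorem 3.2 holds for adaptive weights, whether its exponent can be reduced to one, and which families can be learned by votes.

## Appendix A: Two Lemmas on Linear Orders

A *trap* for $(f,\sigma)$ consists of a cell $B\subset\mathcal X$, a victim $x\in B$ and a decoy $z\notin B$, such that:

- $z$ is the input most similar to $x$ outside $B$;
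- $f(z)\ne f(x)$.

A *trap system* is a collection of traps whose cells are disjoint and contain none of the collection's decoys.

**Lemma A.1.** *Let $\pi$ be a depth-first order of the maximum spanning tree of $\sigma$. Every task $f$ has a trap system of size at least $\mathrm{cr}(f,\pi)/4$.*

*Proof.* Rank pairs strictly, breaking ties first by the sum of their indices and then arbitrarily. This agrees with the tie rule at every query.

Let $b$ tree edges join different labels. The order $\pi$ shortcuts a walk that uses each tree edge twice, so $\mathrm{cr}(f,\pi)\le2b$. We may assume $b\ge1$.

Deleting these $b$ edges leaves $b+1$ components. For each component $B$, the most similar pair $\{x,z\}$ with $x\in B$ and $z\notin B$ is a tree edge, by the cut property. It is therefore a deleted edge, and $(B,x,z)$ is a trap.

The deleted edges form a tree on the components. Keep the larger side of its bipartition. This retains at least $(b+1)/2$ traps, whose decoys all lie on the other side. ∎

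*Asymmetric similarities.* Build the tree in Borůvka rounds. In each round, every component chooses one of its points and joins it to that point's most similar input outside the component. Keep a spanning forest of these edges on the components. There are at most $\log_2N$ rounds.

Some round contributes at least $b/\log_2N$ edges that join different labels, and each gives a trap. One side of that round's bipartition contains the cells of at least half of them. Lemma A.1 thus holds with $\mathrm{cr}(f,\pi)/(4\log_2N)$. The proofs below use symmetry only through this lemma.

**Lemma A.2.** *Fix any orders $\pi_1,\dots,\pi_K$, and let $Z$ consist of $s+1$ independent draws from $D$. Nearest neighbor on the $k$-th line has loss at most $2\,\mathbb Eh_k(Z)/(s+1)$. The mixture in step 4 of Algorithm 1 has loss at most*
$$\frac{2e}{s+1}\Big(\mathbb E\min_kh_k(Z)+2\ln K\Big).$$

*Proof.* By exchangeability, the loss is the expected average loss of predicting each member of $Z$ from the others. A point that rule $k$ misclassifies is an endpoint of a label change in the sorted sample. There are at most $2h_k(Z)$ such points, which proves the first claim.

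Deleting one point decreases each $h_k$ by $0$, $1$ or $2$. Hence $\alpha_k(Z\setminus i)\le e\,\alpha_k(Z)$, and the total leave-one-out loss is at most $2e\sum_k\alpha_k(Z)h_k(Z)$. With $H$ denoting entropy,
$$\sum_k\alpha_kh_k=2H(\alpha)-2\ln\sum_k e^{-h_k/2}\le2\ln K+\min_kh_k.\qquad∎$$

## Appendix B: Proof of Theorem 3.1

Part 2 follows from Lemma A.2, because $h_k(Z)\le\mathrm{cr}(f,\pi_k)$. The minimax upper bound follows by using optimal orders. The minimax lower bound follows from part 1, which we now prove.

Given $f$, $D$ and $S$, the loss over the query is linear in $\alpha$. It is therefore at least the smallest loss of the $K$ models.

**The bound $1/(8s)$.** Choose $x,z$ with different labels. Put mass $1/(2s)$ on $x$ and the rest on $z$. With probability at least $1/2$, the support set contains only $z$. Every model then gives $f(x)$ probability at most $1/2$, so the loss is at least $1/(8s)$.

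Put $v=\min\{s,t\}$. If $v<CK\ln2K$, this already proves part 1. Assume from now on that $v\ge CK\ln2K$, and set
$$r=4\Big\lfloor\frac{v}{8192K}\Big\rfloor.$$
For sufficiently large $C$, we have $v/(4096K)\le r\le v/(2048K)$ and $2^r\ge6K$.

**A distribution against all metrics.** By Lemma A.1, each metric has a trap system of size at least $t/4$. Choose $r$ traps from each system, uniformly without replacement and independently across metrics.

For each chosen trap, create a victim slot of mass $2^{-8}/s$ and a decoy slot of mass $6/s$. These masses total at most $7Kr/s<1$. Put the remaining mass in one slot at a fixed input $x_0$. A draw from $D$ selects a slot and returns its point.

Fix a metric $k$. One of its chosen traps can fail in three ways. For each, we bound the probability that $j$ specified traps all fail in that way.

1. *Its cell contains $x_0$ or a slot point chosen for another metric.* Condition on the other metrics' choices. The cells are disjoint, so at most $2Kr$ of them are affected. This is a fraction at most $8Kr/t\le2^{-8}$ of the system. The probability is at most $2^{-8j}$.
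2. *Its victim slot is drawn in $S$.* The probability is at most $s^j(2^{-8}/s)^j=2^{-8j}$.
3. *Its decoy slot is not drawn in $S$.* The probability is at most $e^{-6j}\le2^{-8j}$.

Take $j=r/4$ and a union bound over at most $2^r$ subsets. Each kind of failure affects $r/4$ or more traps with probability at most $2^{-r}$. Hence, with probability at least $1-3K2^{-r}\ge1/2$, every metric has at least $r/4$ traps that do not fail.

For such a trap, $S$ contains the decoy and no point of the cell. The decoy is then the victim's most similar support example, so the model has loss at least $1/2$ on that victim. On this event, every model has loss at least
$$\frac r4\cdot\frac{2^{-8}}s\cdot\frac12.$$

Averaging over the choice of traps gives a fixed $D$ with loss at least $r/(2^{12}s)\ge cv/(Ks)$. ∎

## Appendix C: Proof of Theorem 3.2

Say that a network *errs* if some wrong label receives more probability than the correct label. Its loss on that query then exceeds $1/2$.

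Assign each task to an index $k$ with $\alpha_k(f)\ge1/K$. On every task of the resulting cluster $\mathcal T_k$, and under every $D$, network $k$ errs with probability less than $1/200$. We use only this property, which also covers the statement for $K=1$.

Fix $k$ and write $\kappa=\exp\sigma_k$. Call two inputs equivalent if no task in $\mathcal T_k$ gives them different labels. Keep one representative of each class, and apply Lemma A.1 to the representatives. Extend its order to $\mathcal X$ by listing each class consecutively. This adds no label changes for tasks in $\mathcal T_k$.

Suppose that some $f\in\mathcal T_k$ has more than $2^{14}s^4$ changes. It has a trap system of size at least $2^{12}s^4$. Color the labels of $f$ red or blue at random, and keep the traps with a red victim and a blue decoy. Some coloring retains a quarter of them.

We obtain a set $V$ of $m\ge2^{10}s^4$ victims, with decoys $z_x$. No decoy has the label of any victim. Define
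$$w(x,y)=\frac{\kappa(x,y)}{\kappa(x,z_x)},\qquad \rho(A)=\frac1{|A|^2}\sum_{\substack{x,y\in A\\x\ne y}}w(x,y)\quad(\emptyset\ne A\subseteq V).$$
Since the cells are disjoint, $w(x,y)\le1$ for distinct $x,y\in V$. Rescaling the weights of a query does not change its prediction, so we may use $w$ in place of $\kappa$.

**Step 1: queries attracted to a wrong label must attract each other.** Let $g\in\mathcal T_k$, $z\in V$, $\theta>0$ and $A\subseteq V$, with $|A|\ge s$. Suppose that $g(x)\ne g(z)$ and $w(x,z)\ge\theta$ for all $x\in A$. We claim that
$$\rho(A)>10\,\theta.\tag{1}$$

Suppose not. Let $D$ put mass $0.99$ on $z$ and spread the rest uniformly over $A$. Condition on the query $x$ lying in $A$. A union bound and Markov's inequality give the following.

- The query occurs in $S$ with probability at most $0.01s/|A|\le0.01$.
- At least $s/2$ support examples come from $A$ with probability at most $0.02$.
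- The support examples in $A\setminus\{x\}$ have total weight at least $s\theta/2$ with probability at most $0.01s\rho(A)/(s\theta/2)\le0.2$.

Outside these events, the label $g(z)$ has weight greater than $s\theta/2$, and $g(x)$ has less. So the network errs on $g$ with probability at least $0.01\cdot0.77>1/200$, a contradiction.

**Step 2: attention is sparse.** We claim that
$$\rho(V)\le(16s/m)^{1/3}.\tag{2}$$

Choose a nonempty $U\subseteq V$ maximizing $|U|^{1/3}\rho(U)$. Write $u=|U|$ and $\rho=\rho(U)$. For $\theta\in(0,1]$, form the digraph on $U$ with an arc $x\to y$ whenever $x\neq y$ and $w(x,y)\ge\theta$. Let it have $q(\theta)u^2$ arcs, so that $\rho=\int_0^1q(\theta)\,d\theta$.

Suppose that $q=q(\theta)\ge2\sqrt{s/u}$. The average out-degree is $qu\ge2$. By convexity, the number of triples $(x,z,z')$ with $z\ne z'$, $x\to z$ and $x\to z'$ is at least
$$u\cdot qu\,(qu-1)\ge q^2u^3/2.$$
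Hence some $z\ne z'$ have at least $q^2u/2$ common in-neighbors.

Since $z$ and $z'$ are distinct representatives, some $g\in\mathcal T_k$ gives them different labels. Each common in-neighbor disagrees under $g$ with at least one of them. So one of them, say $z$, disagrees with a set $A$ of in-neighbors of size $|A|\ge q^2u/4\ge s$.

By (1) and the choice of $U$,
$$10\,\theta\,(q^2u/4)^{1/3}<|A|^{1/3}\rho(A)\le u^{1/3}\rho.$$
This gives $q<2(\rho/10\theta)^{3/2}$. Therefore, for every $\theta$,
$$q(\theta)\le2\sqrt{s/u}+\min\{1,\,2(\rho/10\theta)^{3/2}\}.$$

Integrate the last term separately below and above $\theta=\rho/10$. Its integral is at most $\rho/10+4\rho/10=\rho/2$. It follows that $\rho\le4\sqrt{s/u}$.

Since $\rho\le1$, we have $u\rho^3\le u\rho^2\le16s$. The choice of $U$ now gives (2).

**Step 3: sparse attention is misled by the decoys.** By (2) and $m\ge2^{10}s^4$, we have $s\rho(V)\le1/4$ and $s/m\le1/4$.

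Choose $v_1,\dots,v_s$ independently and uniformly from $V$. Let $D$ be uniform on $2s$ slots, holding these victims and their decoys. With probability $1/2$ the query uses a victim slot, say that of $v_1$. The probability that $S$ uses the corresponding decoy slot exactly once and never uses the query's slot is
$$\tfrac12(1-1/s)^{s-1}\ge\tfrac1{2e}.$$

Condition on all the slot draws. Each victim in $S$ is then uniform on $V$ and independent of $v_1$. With probability at least $1-s/m-s\rho(V)\ge1/2$, none of them equals $v_1$ and their total weight is less than $1$.

Only victims can carry the label $f(v_1)$, while the decoy gives a wrong label weight at least $1$. The network therefore errs with probability at least $1/(8e)>1/200$, on average over the choice of $D$. Some fixed $D$ attains this value, a contradiction. Hence $\mathrm{cr}_K(\mathcal T)\le2^{14}s^4$.

**Converse.** Take optimal orders. Realize each by a scalar encoder $\phi_k$ with distinct pairwise distances, and put $\sigma_k(x,y)=-R\,|\phi_k(x)-\phi_k(y)|$. Give each task weight one on its own cluster. As $R\to\infty$, the matching networks converge to the nearest-neighbor rules, uniformly over support sets of size $s$. Lemma A.2 finishes the proof. ∎

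## Appendix D: Proof of Proposition 3.3

Condition on the unlabeled support set, which is independent of $f$. By linearity, the loss on $f$ is at least that of its best attention model. Group the tasks by this best index $k$.

For each $k$ and $x$, choose $l_k(x)\in[s]$ minimizing
$$\nu\{f\text{ in group }k:\ f(x_l)\ne f(x)\}.$$
This minimum is at most the average under the attention weights. Let $\Pi_k$ partition $\mathcal X$ by the value of $l_k$. The labeling $x\mapsto f(x_{l_k(x)})$ is constant on its parts. So the conditional average loss is at least $\mathbb E_f\min_k\delta(f,\Pi_k)\ge Q(K,s)$.

For the upper bound, take optimal partitions and list the parts of each consecutively. Changing one sample label adds at most two label changes, so
$$\mathbb Eh_k(Z)\le m+2(s+1)\,\delta(f,\Pi_k).$$
Apply Lemma A.2 and average over $f$. ∎

## Appendix E: Proof of Theorem 3.4

**The tasks.** Put $n=2Jt+1$ and $M=2^J+1$. Let $G$ be the grid $[n]^2$, perturbed by less than $1/4$ so that no two points share a coordinate. Let $\mathcal X$ consist of $M$ copies of $G$.

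For distinct $i,j\in[M]$ and $a\in[n-1]$, the task $f_{i,j,a}$ is positive exactly on:

- the points of copy $i$ whose first coordinate exceeds $a+1/2$;
- the points of copy $j$ whose second coordinate exceeds $a+1/2$.

We call copies $i$ and $j$ *active* for this task.

**No good clustering exists.** Fix $J$ orders and assign each task to one of them. Color the pair $(i,j)$ by an order that receives at least $2t$ of the tasks $f_{i,j,a}$.

Since $M>2^J$, two copies $i\ne j$ have the same set of colors on their outgoing pairs. Hence some pair $(j,h)$ has the color of $(i,j)$. That order serves $2t$ horizontal and $2t$ vertical thresholds on copy $j$. These give $(2t+1)^2$ distinct label vectors. By $(\ast)$, one of the tasks has more than $t$ changes.

**The metrics.** Each point is most similar to itself. Pairs within a copy come next. Pairs between copies $i$ and $j$ come last, ranked by increasing $|i-j|$.

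It remains to rank pairs within a copy. Give each point $x$ a list of the points to its right:

1. first the northeast points, by increasing first coordinate;
2. then the southeast points, by decreasing second coordinate.

Rank a pair $\{x,z\}$, with $x$ left of $z$, first by the first coordinate of $x$, larger values being more similar. Among pairs with the same left point $x$, follow the list of $x$.

This defines a symmetric similarity, the *base metric*. Under it, a query prefers all points to its right to all points to its left, and ranks the former by its list. The eight metrics are obtained by applying this construction after each of the eight symmetries of the square.

**Five metrics are correct on typical queries.** Let $x$ lie in an active copy. Call $x$ *surrounded* if the support set contains two points of that copy which have the label of $x$ and lie in opposite quadrants around it. The two points are *rising* if they are northeast and southwest of $x$, and *falling* otherwise.

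The query lies on the right, left, upper or lower side of the threshold. Together with the choice of rising or falling, this gives eight situations. The base metric is correct in five of them.

| Side | Direction | Why the nearest neighbor has the correct label |
|---|---|---|
| right | rising or falling | It lies to the right of $x$. |
| upper | rising | It lies northeast of $x$. |
| upper | falling | It lies northeast of $x$, or is at least as high as the southeast point with the label of $x$. |
| left | rising | It lies no farther right than the northeast point with the label of $x$. |

The symmetries of the square act simply transitively on the eight situations. Indeed, they act transitively on the four sides, and the reflection fixing a side exchanges rising and falling. So at least five of the eight metrics are correct on every surrounded query.

**Few queries are exceptional.** Take any sample of $s+1$ points, and predict each from the others. A repeated point is predicted correctly by all eight metrics.

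Any five points with distinct coordinates contain a monotone triple (Erdős and Szekeres, 1935), and its middle point is surrounded. So at most four distinct sample points on each side of a threshold are not surrounded. The two active copies contribute at most $16$ exceptions.

A point in an inactive copy is predicted correctly by all metrics if that copy contains another sample point. Otherwise its nearest neighbor lies in the previous or next occupied copy. An error then requires one of these copies to be active, which happens for at most four points.

There are at most $20$ exceptions in total. By exchangeability, the query is exceptional with probability at most $20/(s+1)$. ∎
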